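\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\pf}{\noindent\textit{Proof}. }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{On third-order minimum contrast for directed interactions in product-shot-noise Cox processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross $K$-functions measure association between the types in a point pattern, but they do not say whether one type acts on another, or in which direction. We study this question for stationary product-shot-noise Cox processes on $\R^d$, $d\ge2$, that are confounded by an unknown log-Gaussian habitat and by any finite number of unobserved types. In this model the $K$-function matrix does not determine the interactions. We prove that the second- and third-order joint intensities of two types alone determine both directed coefficients between them. This requires that their unknown dispersal kernels be radial, nonincreasing and of faster than exponential decay, and one exceptional value of the pair of coefficients is excluded. The proof leads to a minimum contrast estimator that compares different labellings of the same triangle. Under isotropy, smoothness, moment and exponential mixing conditions, and on a compact parameter space, the estimator is consistent for unknown kernels of bounded support. For Gaussian kernels, a median version recovers all coefficients among $m$ types from a cubic window $D$ with maximal error of order $(\log m/|D|)^{1/2}$, once $|D|$ exceeds a constant multiple of $(\log m)^{d+1}$. This rate is minimax optimal, and no penalty is used.
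\end{abstract}

\section{Introduction}

Maps of trees, cells or violent events often record many types of points in one window. The usual reason for analyzing the types jointly is to learn which of them attract or inhibit which others. An observed association does not answer this question \citep{blanchet}. Two types may avoid each other because the first inhibits the second, because the second inhibits the first, because they prefer different habitats, or because both respond to a third type that was never mapped.

Two families of Cox processes describe these mechanisms. In the multivariate log-Gaussian Cox process \citep[LGCP;][]{msw,wgjm}, the types are associated through a latent habitat. In the product-shot-noise Cox process \citep[PSNCP;][]{jalilian}, every type is clustered around its own parents, and a coefficient $\xi_{ij}$ gives the effect of the parents of type $i$ on the intensity of type $j$. The matrix $\Xi=(\xi_{ij})$ need not be symmetric.

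Both families are commonly fitted by matching second-order properties. \citet{zhu} developed a minimum contrast (MC) method based on the matrix of marginal and cross $K$-functions and proved its asymptotic normality, assuming that this matrix determines the parameter. Their PSNCP experiment has five types and a sparse symmetric $\Xi$. They report that MC and composite likelihood both become unstable beyond ten parameters, and they leave the full model, with its $O(m^2)$ parameters for $m$ types, to future work on regularization. Regularized methods exist for LGCPs \citep{choiruddin,hessellund} and Gibbs processes \citep{rajala}, and the partial $K$-function of \citet{grainger} removes the linear effect of other observed types. We know of no result that separates the directed interactions of a PSNCP from unobserved habitat and unobserved types.

In this article we multiply the two models together, add unobserved types, and obtain three results.

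First, we find the order of joint intensities that is needed to determine $\Xi$. Order two fails: with Gaussian dispersal kernels, any two interaction matrices give the same $K$-function matrix under suitable habitats (Theorem \ref{thm:second}). Order three succeeds, and only the two types concerned have to be observed (Theorem \ref{thm:ident}). Their kernels may be unknown members of a nonparametric class of radial, light-tailed densities. One exceptional value of the pair of coefficients is excluded.

Second, we construct an MC estimator in which the habitat and all other types cancel, so that they need not be fitted. Under the regularity and mixing conditions of Section \ref{sec:assum}, it is uniformly consistent for nonparametric kernels of bounded support. For Gaussian kernels it has the parametric rate, including where interactions vanish (Theorem \ref{thm:pair}).

Third, we estimate the full matrix. If these conditions hold uniformly over pairs, the kernels are Gaussian, and the window volume $|D_n|$ is at least a constant multiple of $(\log m)^{d+1}$, then the maximal error has the optimal order $(\log m/|D_n|)^{1/2}$ (Theorem \ref{thm:many}). The matrix may be dense, as long as its columns have bounded Euclidean norm.

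Several ingredients come from earlier work. The third-order intensity of an LGCP has the product form of \citet{kirkwood}, a fact that \citet{msw} used for model checking. \citet{schladitz} studied a third-order analogue of the $K$-function. The pair correlations of the PSNCP are due to \citet{jalilian}, and \citet{ding} simulate a version with an unobserved parent process. Higher moments are known to reveal direction in linear structural models \citep{shimizu} and Hawkes processes \citep{achab}. Closest in spirit, \citet{kresin} use odd third-order contrasts to detect the time orientation of a Poisson cluster process. What we add is a relabelling symmetry that removes all third parties from the PSNCP, and a proof that what remains determines the interactions.

Section \ref{sec:joint} defines the model and computes its joint intensities. Section \ref{sec:ident} treats identifiability, Section \ref{sec:MC} defines the estimator, and Section \ref{sec:sampling} gives its sampling properties. Section \ref{sec:conc} discusses limitations. Proofs are in the Appendix.

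\section{Joint intensity functions of the model}\label{sec:joint}

\subsection{A PSNCP with habitat and unobserved types}

Let $d\ge2$. There are $\bar m<\infty$ types, of which the first $m\ge2$ are observed. Type $l$ has a Poisson process $\Phi_l$ of parents with intensity $\kappa_l>0$, and a dispersal kernel $k_l$, which is a bounded probability density on $\R^d$. Put $f_l=k_l/\kappa_l$. For $l\ne i$ let $\xi_{li}>-1$, and let $\beta_{li}=\xi_{li}/\|f_l\|_\infty$ be the same coefficient on another scale. Set $\xi_{ii}=0$. The shot-noise and product fields
\[
S_i(x)=\sum_{u\in\Phi_i}f_i(x-u),\qquad
F_{li}(x)=e^{-\beta_{li}}\prod_{u\in\Phi_l}\{1+\beta_{li}f_l(x-u)\}
\]
have mean one. We observe the Cox process $\underline X=(X_1,\dots,X_m)$ driven by
\begin{equation}\label{eq:model}
\Lambda_i(x)=\lambda_i\,e^{Y_i(x)-C_{ii}(0)/2}\Big\{\prod_{\cI\ni i}V_\cI(x)\Big\}\,S_i(x)\prod_{l\le\bar m,\ l\ne i}F_{li}(x),\qquad\lambda_i>0.
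\end{equation}
The habitat $Y$ is a centered stationary $m$-variate Gaussian field with any continuous covariance $(C_{ij})$. For each nonempty $\cI\subset\{1,\dots,m\}$, $V_\cI$ is a positive stationary field with mean one that is continuous in $L^3$ and otherwise arbitrary. It can represent, for example, a sampling effort shared by the types in $\cI$. The fields are measurable, and $Y$, the $V_\cI$ and the $\Phi_l$ are mutually independent. Taking $Y=0$, $V_\cI=1$ and $\bar m=m$ gives the PSNCP.

\subsection{The second- and third-order joint intensities}

Write $\rho_{ij}(x_1,x_2)=\Ex[\Lambda_i(x_1)\Lambda_j(x_2)]$ and $\rho_{iij}(x_1,x_2,x_3)=\Ex[\Lambda_i(x_1)\Lambda_i(x_2)\Lambda_j(x_3)]$. The $K$-function $K_{ij}(r)$ is the integral of $g_{ij}(\cdot,0)$ over the ball of radius $r$, where $g_{ij}=\rho_{ij}/(\lambda_i\lambda_j)$. For $i\ne j$ and a triangle $\underline x=(x_1,x_2,x_3)$, define
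\[
T_{ij}(\underline x)=\frac{\rho_{iij}(x_1,x_2,x_3)}{\rho_{ii}(x_1,x_2)\,\rho_{ij}(x_1,x_3)\,\rho_{ij}(x_2,x_3)}.
\]
We call a function of $\underline x$ \emph{symmetric} if it is invariant under all permutations of the vertices.

Let $\gamma_l(x_1,\dots,x_q)=\kappa_l\int\prod_{a=1}^qf_l(x_a-u)\,du$. When $l$ is understood, we abbreviate $\gamma_{12}=\gamma_l(x_1,x_2)$, $\gamma_{123}=\gamma_l(x_1,x_2,x_3)$, and so on. With $l=i$ and $\beta=\beta_{ij}$, put
\begin{equation}\label{eq:AB}
A_{ij}=1+\beta\,\frac{\gamma_{123}-\gamma_{12}(\gamma_{13}+\gamma_{23}+\beta\gamma_{13}\gamma_{23})}{(1+\gamma_{12})(1+\beta\gamma_{13})(1+\beta\gamma_{23})},\quad
B_{ij}=1+\beta^2\frac{\gamma_{123}-\gamma_{13}\gamma_{23}}{(1+\beta\gamma_{13})(1+\beta\gamma_{23})}.
\end{equation}
These functions depend only on $(\beta_{ij},\kappa_i,k_i)$, and they equal one if $\beta_{ij}=0$.

\begin{lemma}\label{lem:factor}
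Let $i\ne j$. If all $V_\cI=1$, then
\begin{equation}\label{eq:pcf}
\begin{aligned}
g_{ii}&=(1+\gamma_i)\exp\Big(C_{ii}+\sum_{l\ne i}\beta_{li}^2\gamma_l\Big),\\
g_{ij}&=(1+\beta_{ij}\gamma_i)(1+\beta_{ji}\gamma_j)\exp\Big(C_{ij}+\sum_{l\ne i,j}\beta_{li}\beta_{lj}\gamma_l\Big).
\end{aligned}
\end{equation}
For general $V_\cI$, there is a positive, continuous and symmetric function $\sigma_{ij}$ such that
\begin{equation}\label{eq:factor}
T_{ij}=\sigma_{ij}M_{ij},\qquad\text{where}\quad M_{ij}=A_{ij}B_{ji}>0.
\end{equation}
\end{lemma}
\pf See Appendix \ref{app:A}.\eop

Thus, if we fix a triangle and move the label $j$ from one vertex to another, the relative change in $T_{ij}$ involves only the two direct interactions. Direction enters through shared parents. Two nearby points of type $i$ may be siblings, and their parent then acts once on a point of type $j$, whereas the denominator of $T_{ij}$ counts it twice.

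\section{Identifiability of the interaction matrix}\label{sec:ident}

\subsection{The $K$-function matrix}

A Gaussian kernel is the $\mathcal N(0,\omega^2I_d)$ density, and $\omega$ is its bandwidth.

\begin{theorem}\label{thm:second}
Fix the $\lambda_i$, the $\kappa_l$ and Gaussian kernels $k_l$, and let all $V_\cI=1$.
\begin{itemize}
\item[(i)] Let $Y=0$ and $\bar m=m$, and let the bandwidths be equal. Suppose that $\Xi$ is antisymmetric, or that $\Xi$ is normal and the $\kappa_l$ are equal. Then $\Xi$ and $\Xi^\top$ give the same $K$-function matrix at all distances.
\item[(ii)] Let the components of $Y$ be independent with covariance $\varsigma^2e^{-\|x\|/\phi}$. For any two interaction matrices $\Xi,\tilde\Xi$ and all sufficiently large $\varsigma$, there is an isotropic habitat $\tilde Y$ such that $(\Xi,Y)$ and $(\tilde\Xi,\tilde Y)$ give the same $K$-function matrix at all distances. For each fixed $\varsigma>0$, this holds for all $\tilde\Xi$ near $\Xi$. The covariance of $\tilde Y$ is Lipschitz and decays exponentially.
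\end{itemize}
\end{theorem}
\pf See Appendix \ref{app:A}.\eop

Part (i) includes a host and a parasite with $\xi_{12}=-\xi_{21}$, and a cycle of types that each inhibit the next with equal strength. By part (ii), no estimator whose limit is determined by the first- and second-order intensities can be consistent for $\Xi$ when the habitat covariance is unknown.

\subsection{The third-order joint intensities}

\begin{defin}
A kernel is \emph{light-tailed} if it is a nonincreasing function $k(\|x\|)$ of the norm, and either it has bounded support, or $k(t+r)/k(t)\to0$ as $t\to\infty$ for every $r>0$.
\end{defin}
The kernels of the Thomas and Mat\'ern cluster processes are light-tailed. The next theorem is our main result.

\begin{theorem}\label{thm:ident}
Consider two models of the form \eqref{eq:model}, the second marked by tildes, and fix $i\ne j$. Assume that in both models $k_i$ and $k_j$ are light-tailed and $(\beta_{ij},\beta_{ji})\ne(1,1)$. Suppose that $T_{ij}/\tilde T_{ij}$ and $T_{ji}/\tilde T_{ji}$ are symmetric. This holds in particular if $(X_i,X_j)$ has the same joint intensities of orders two and three in both models. Then
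\[
(\beta_{ij},\beta_{ji})=(\tilde\beta_{ij},\tilde\beta_{ji})\qquad\text{and}\qquad(\xi_{ij},\xi_{ji})=(\tilde\xi_{ij},\tilde\xi_{ji}).
\]
Moreover, $(\kappa_i,k_i)=(\tilde\kappa_i,\tilde k_i)$ if $\xi_{ij}\ne0$, and likewise for $j$.

Let $R>0$. If $k_i,k_j,\tilde k_i,\tilde k_j$ are all Gaussian, or are all supported in the ball of radius $R/4$, then symmetry on triangles of diameter at most $R$ suffices.
\end{theorem}
\pf See Appendix \ref{app:B}.\eop

The two models may differ in $Y$, in the $V_\cI$, in the number of other types, and in the kernels and coefficients of those types. Comparing with a model in which $\xi_{ij}=\xi_{ji}=0$, we obtain a characterization. Under the assumptions of the theorem, there is no direct interaction between $i$ and $j$ if and only if $T_{ij}$ and $T_{ji}$ are symmetric.

\section{Minimum contrast based on triples}\label{sec:MC}

\subsection{The relabelling function}

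Fix $i\ne j$ and a range $R>0$. Let $\theta=(\beta_{ij},\kappa_i,k_i,\beta_{ji},\kappa_j,k_j)\in\Theta$, with true value $\theta_0$. The kernels in $\Theta$ are radial, so $M_{ij}(\underline x;\theta)$ depends on $\underline x$ only through the side lengths $r_{ab}=\|x_a-x_b\|$. Let $\cT$ be the set of triangles $(x_1,x_2,0)$ of diameter at most $R$, with the measure $d\underline x=dx_1dx_2$. Permuting the vertices and translating the third back to the origin preserves this measure. For $h\in[0,R]^3$, the weight
\[
w_h(\underline x)=\mathbf 1\{r_{23}\le h_1,\,r_{13}\le h_2,\,r_{12}\le h_3\}-\mathbf 1\{r_{12}\le h_1,\,r_{13}\le h_2,\,r_{23}\le h_3\}
\]
changes sign when $x_1$ and $x_3$ are exchanged. For a bounded function $\varphi$ on $\cT$, define
\[
Q_{ij}[\varphi](h)=\int_\cT w_h\,\varphi\,T_{ij}\,d\underline x .
\]

Let $\sigma$ be positive, bounded and symmetric. Let $\psi$ be a continuous function of the side lengths that is invariant under $x_1\leftrightarrow x_2$. Then
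\begin{equation}\label{eq:sym}
\int_\cT w_h\,\sigma\psi\,d\underline x=0\ \text{ for almost all }h\quad\Longleftrightarrow\quad\psi\text{ is symmetric on }\cT.
\end{equation}
Indeed, let $\psi^*$ be $\psi$ with $x_1$ and $x_3$ exchanged. The integral is the distribution function of the side lengths under the signed measure $(\psi-\psi^*)\sigma\,d\underline x$, so it vanishes exactly when $\psi=\psi^*$. The two transpositions generate all permutations. By \eqref{eq:factor} and \eqref{eq:sym},
\[
Q(\theta)=\big(Q_{ij}[1/M_{ij}(\cdot;\theta)],\ Q_{ji}[1/M_{ji}(\cdot;\theta)]\big)
\]
vanishes at $\theta=\theta_0$. Norms and inner products of functions of $h$ are taken in $L^2([0,R]^3)$.

\subsection{The discrepancy measure and the estimator}

We observe $\underline X$ in $D_n=[0,n]^d$, where $n\ge4R+4$. For minus sampling, let $D_{0n}=[R,n-R]^d$ and $N=|D_{0n}|$. Divide $[0,R]$ into $J=\lceil N^{2/5}\rceil$ intervals $I_1,\dots,I_J$ of equal length, and let $v_k$ be the volume of the shell $\{x:\|x\|\in I_k\}$. For $a,b\in\{i,j\}$ and $r\in I_k$, put
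\[
\bar\rho_{ab}(r)=\frac{\#\{(x,y):x\in X_a,\ y\in X_b\cap D_{0n},\ x\ne y,\ \|x-y\|\in I_k\}}{Nv_k}.
\]
Let $\hat\rho_{ab}=\max\{\bar\rho_{ab},1/(2L)\}$, where $L$ is the constant in Assumption \ref{as:1} below. We estimate $Q_{ij}[\varphi]$ by
\[
\widehat Q_{ij}[\varphi](h)=\frac1N\sum_{x_1\ne x_2\in X_i}\ \sum_{x_3\in X_j\cap D_{0n}}
\frac{w_h(\underline x)\,\varphi(x_1-x_3,x_2-x_3,0)}{\hat\rho_{ii}(r_{12})\,\hat\rho_{ij}(r_{13})\,\hat\rho_{ij}(r_{23})},
\]
and define $\widehat Q(\theta)$ accordingly. The estimator $\hat\theta_n$ is a measurable minimizer over $\Theta$ of
\[
U_n(\theta)=\|\widehat Q(\theta)\|^2 .
\]
It uses only $X_i$ and $X_j$. For Gaussian kernels we identify $k_l$ with its bandwidth, so the minimization is over six real parameters, whatever the number of types.

\section{Sampling properties of the minimum contrast estimator}\label{sec:sampling}

\subsection{Assumptions}\label{sec:assum}

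For Borel sets $E,E'\subset\R^d$, let $\alpha(E,E')$ be the supremum of $|P(\mathcal E\cap\mathcal E')-P(\mathcal E)P(\mathcal E')|$ over events $\mathcal E$ and $\mathcal E'$ determined by $(X_i,X_j)$ in $E$ and in $E'$, respectively. Fix $L\ge1$.

\begin{assumption}\label{as:1}
Model \eqref{eq:model} holds, and for $a,b\in\{i,j\}$:
\begin{itemize}
\item[(i)] $\rho_{ab}$ depends only on distance. On configurations of diameter at most $R$, the functions $\rho_{ab}$, $\rho_{iij}$ and $\rho_{jji}$ are $L$-Lipschitz with values in $[1/L,L]$.
\item[(ii)] $\Ex\Lambda_a(0)^9\le L$.
\item[(iii)] $\alpha(E,E')\le L\max(|E|,1)\exp\{-\mathrm{dist}(E,E')/L\}$ for all bounded $E$ and all $E'$.
\end{itemize}
\end{assumption}

Lemma \ref{lem:prim} verifies this assumption, with $L$ independent of $m$ and $\bar m$, under explicit conditions on the model. The main ones are exponential decay of the kernels and of the habitat covariance, and a bound on $\sum_l\beta_{la}^2$. In particular, it covers all models in Theorem \ref{thm:second}.

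\begin{assumption}\label{as:2}
$\Theta$ contains $\theta_0$ and is compact, with the $L^1$ distance on kernels. At every point of $\Theta$, both kernels are bounded by $L$, $\min(\xi_{ij},\xi_{ji})\ge-1+1/L$, and $(\beta_{ij},\beta_{ji})\ne(1,1)$. In addition, one of the following holds.
\begin{itemize}
\item[(G)] All kernels in $\Theta$ are Gaussian.
\item[(N)] All kernels in $\Theta$ are radial, nonincreasing and supported in the ball of radius $R/4$.
\end{itemize}
\end{assumption}

Case (N) is nonparametric. By Helly's selection theorem, the set of all such kernels bounded by $L$ is compact. Unless stated otherwise, constants $c,C>0$ depend only on $d,R,L$ and $\Theta$.

\subsection{Asymptotic results}

\begin{theorem}\label{thm:pair}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold.
\begin{itemize}
\item[(i)] In case (N), $\hat\beta_{ij}-\beta_{ij}\to0$ in probability, uniformly over all models that satisfy the assumptions.
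\item[(ii)] In case (G), $\Ex|\hat\beta_{ij}-\beta_{ij}|+\Ex|\hat\xi_{ij}-\xi_{ij}|\le C|D_n|^{-1/2}$.
\item[(iii)] In case (G), let $\theta_0$ be interior to $\Theta\subset\R^6$, with $\xi_{ij}\xi_{ji}\ne0$. Then the Gram matrix $H$ of the six partial derivatives of $Q$ at $\theta_0$ is invertible, and
\[
|D_n|^{1/2}(\hat\theta_n-\theta_0)\stackrel{\mathcal D}{\rightarrow}\mathcal N(0,H^{-1}\Sigma H^{-1}),
\]
with $\Sigma$ given in \eqref{eq:Sigma}.
\end{itemize}
Parts (i) and (ii) also hold with $i$ and $j$ exchanged.
\end{theorem}
\pf See Appendix \ref{app:C}.\eop

The bound in (ii) is uniform near $\xi_{ij}=0$, although $\kappa_i$ and $k_i$ drop out of the contrast there.

For the full matrix we use the median device of \citet{nemirovsky}. Divide $D_n$ into $b^d$ equal cubes, where $b=\lceil(3\log m)^{1/d}\rceil$, and shrink each about its center to half its side length. For every pair of types, compute the estimator separately in each shrunken cube. Let $\check\beta_{ij}$ and $\check\xi_{ij}$ be the medians of the $b^d$ estimates.

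\begin{theorem}\label{thm:many}
In (i) and (ii), suppose that Assumptions \ref{as:1} and \ref{as:2} hold for every pair $i<j\le m$, with the same $L$ and $\Theta$.
\begin{itemize}
\item[(i)] In case (N), for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, if $|D_n|\ge C_\varepsilon(\log m)^{d+1}$, then $\max_{i\ne j}|\check\beta_{ij}-\beta_{ij}|\le\varepsilon$ with probability at least $1-1/m$.
\item[(ii)] In case (G), if $|D_n|\ge C(\log m)^{d+1}$, then with probability at least $1-1/m$,
\[
\max_{i\ne j}|\check\xi_{ij}-\xi_{ij}|\le C\,(\log m/|D_n|)^{1/2}.
\]
\item[(iii)] Consider the PSNCPs with known common $\lambda$, $\kappa$ and Gaussian bandwidth $\omega$ in which one $\beta_{ij}$ lies in $[0,1/2]$ and all others vanish. There is $c=c(d,\lambda,\kappa,\omega)>0$ with the following property. If $\log m\le|D_n|$, then every estimator of $\Xi$ has maximal error at least $c(\log m/|D_n|)^{1/2}$, with probability at least $1/3$, under one of these models.
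\end{itemize}
\end{theorem}
\pf See Appendix \ref{app:C}.\eop

By Lemma \ref{lem:prim}, the models in (iii) satisfy our assumptions with $L$ and $\Theta$ independent of $m$, so the rate in (ii) cannot be improved. On the events in (i) and (ii), thresholding recovers the signed directed interaction graph whenever the nonzero coefficients exceed twice the error bound in absolute value.

\begin{remark}[Testing for direct interaction]
If $\xi_{ij}=\xi_{ji}=0$, then $Q_{ij}[1]=Q_{ji}[1]=0$ whatever the kernels. By Lemma \ref{lem:lin}, under Assumption \ref{as:1} alone, $N^{1/2}(\langle\widehat Q_{ij}[1],g\rangle+\langle\widehat Q_{ji}[1],g'\rangle)$ is then asymptotically centered normal for all $g,g'\in L^2$. Its values in a fixed number of shrunken cubes are asymptotically independent. If the limiting variance is positive, Student's test applied to these values, as in \citet{ibragimov}, has the correct asymptotic level.
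\end{remark}

\section{Concluding remarks and discussions}\label{sec:conc}

Within model \eqref{eq:model} and under the conditions above, a single map determines which types act on which, and three is the lowest order of joint intensities that does so. The problem also separates over pairs of types, so that no joint optimization over $O(m^2)$ parameters is needed.

Some restriction on the confounders is unavoidable, since an arbitrary hidden multivariate field could be $\Lambda$ itself. Our cancellation uses a defining feature of the PSNCP: a type acts on all its targets through one spatial profile, with only the strength and sign varying. We make no claim when the profile depends on the target.

Several questions remain open. We do not know whether the point $(1,1)$ must be excluded from Theorem \ref{thm:ident}, or whether that theorem extends to heavy-tailed $k_i$ and $k_j$. We prove no rate in case (N). Finally, our constants come from a compactness argument and we report no simulations. Triple counts are noisy, and the window sizes needed in practice have yet to be determined.

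\appendix

\section{Proof of Lemma \ref{lem:factor} and Theorem \ref{thm:second}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:factor}}

For points $x_a$ with types $t_a$, the moment $\Ex\prod_a\Lambda_{t_a}(x_a)$ factorizes over the independent ingredients of \eqref{eq:model}. The habitat contributes $\exp\{\sum_{a<b}C_{t_at_b}(x_a-x_b)\}$, which cancels in $T_{ij}$. So does $V_\cI$, unless $\cI\supset\{i,j\}$.

For $\Phi_l$, put $1+z(u)=\prod_{a:t_a\ne l}\{1+\beta_{lt_a}f_l(x_a-u)\}$. Then $\Ex\prod_{u\in\Phi_l}\{1+z(u)\}=\exp(\kappa_l\int z)$, and weighting by this product turns $\Phi_l$ into a Poisson process with intensity $\kappa_l(1+z)$. Hence $\Phi_l$ contributes $\exp(\kappa_l\int z-\sum_{a:t_a\ne l}\beta_{lt_a})$ times the mean of $\prod_{a:t_a=l}S_l(x_a)$ under the new intensity. For two points this gives \eqref{eq:pcf}. For the types $(i,i,j)$ the contribution is
\[
\begin{array}{ll}
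\exp\{\beta_{li}^2\gamma_{12}+\beta_{li}\beta_{lj}(\gamma_{13}+\gamma_{23})+\beta_{li}^2\beta_{lj}\gamma_{123}\},&l\ne i,j,\\[3pt]
(1+\beta_{ij}\gamma_{13})(1+\beta_{ij}\gamma_{23})+\gamma_{12}+\beta_{ij}\gamma_{123},&l=i,\\[3pt]
\exp(\beta_{ji}^2\gamma_{12})\{1+\beta_{ji}(\gamma_{13}+\gamma_{23})+\beta_{ji}^2\gamma_{123}\},&l=j.
\end{array}
\]
Since $1+\beta_{la}f_l\ge\min(1,1+\xi_{la})$, the last two expressions are at least $\min(1,1+\xi_{ij})^2$ and $\min(1,1+\xi_{ji})^2$. Dividing them by their pair terms gives $A_{ij}$ and $B_{ji}$. What remains is
\[
\sigma_{ij}=\frac1{\lambda_i^2\lambda_j}\exp\Big\{\sum_{l\ne i,j}\beta_{li}^2\beta_{lj}\gamma_l(\underline x)\Big\}\prod_{\cI\supset\{i,j\}}\frac{\Ex[V_\cI(x_1)V_\cI(x_2)V_\cI(x_3)]}{\prod_{a<b}\Ex[V_\cI(x_a)V_\cI(x_b)]},
\]
which is positive, continuous and symmetric.\eop

\subsection{Proof of Theorem \ref{thm:second}}

(i) With a common kernel $k$, we have $\beta_{ij}\gamma_i=\xi_{ij}\,k*k/k(0)$ and $\beta_{li}\beta_{lj}\gamma_l=\kappa_l\xi_{li}\xi_{lj}\,k*k/k(0)^2$. So \eqref{eq:pcf} depends on $\Xi$ only through the unordered pairs $\{\xi_{ij},\xi_{ji}\}$ and the matrix $\Xi^\top\mathrm{Diag}(\kappa_l)\,\Xi$. Under either hypothesis, these are unchanged when $\Xi$ is replaced by $\Xi^\top$.

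(ii) Let $G_{ij}=\log g_{ij}-\log\tilde g_{ij}$, where both terms are computed without habitat. By \eqref{eq:pcf}, $G$ is a symmetric matrix of radial Schwartz functions with Gaussian decay, and $G\to0$ in the Schwartz space as $\tilde\Xi\to\Xi$. Its Fourier transform at $y$ is therefore a real symmetric matrix of norm at most $C_G(1+\phi^2\|y\|^2)^{-(d+1)/2}$, where $C_G\to0$ as $\tilde\Xi\to\Xi$. The Fourier transform of $e^{-\|x\|/\phi}$ is a positive multiple of $(1+\phi^2\|y\|^2)^{-(d+1)/2}$. If $\varsigma^2/C_G$ is large enough, then
\[
\tilde C(x)=\varsigma^2e^{-\|x\|/\phi}I_m+G(x)
\]
has an integrable, positive semidefinite Fourier transform, and so is a covariance function. By \eqref{eq:pcf}, a habitat $\tilde Y$ with this covariance gives equal pair correlation functions.\eop

\section{Proof of Theorem \ref{thm:ident}}\label{app:B}

Write $\beta=\beta_{ij}$ and $\beta'=\beta_{ji}$. Let $a(r)$ and $b(r)$ be the values of $\gamma_i$ and $\gamma_j$ at two points at distance $r$, and put $p(t)=t/(1+t)$. We call $(\beta,a)$, $(\beta',b)$, $(\tilde\beta,\tilde a)$ and $(\tilde\beta',\tilde b)$ the four \emph{sources}. A source is \emph{active} if its coefficient is nonzero. By \eqref{eq:factor}, $M_{ij}/\tilde M_{ij}$ and $M_{ji}/\tilde M_{ji}$ are symmetric. We deduce the following from this symmetry.

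\medskip
\noindent\textbf{Claim.} \textit{If some source is active, then either $\beta=\tilde\beta\ne0$ and $a=\tilde a$, or $\beta'=\tilde\beta'\ne0$ and $b=\tilde b$.}

\medskip
\noindent\textbf{Step 1: long collinear triangles.} Let $\epsilon(t)$ be the sum of the pair functions of the active sources, and let $R_*=\sup\{t:\epsilon(t)>0\}\le\infty$. Then $\epsilon(t)\to0$ as $t\uparrow R_*$. Choose $t_n\uparrow R_*$ such that, for each active source, its pair function at $t_n$ divided by $\epsilon_n=\epsilon(t_n)$ converges. Call the limit the \emph{weight} of the source, and give inactive sources weight zero. The four weights $c,c',\tilde c,\tilde c'$ sum to one.

Fix $r>0$ and a unit vector $e$, and take the triangle with vertices $-re$, $0$ and $t_ne$. Consider an active source, say $(\beta,a)$. Both $a(t_n+r)$ and $\gamma_i(-re,0,t_ne)$ are $o(\epsilon_n)$. This follows from Lemma \ref{lem:tail} if the support of $a$ extends to $R_*$, and otherwise both are eventually zero. By \eqref{eq:AB}, we obtain the following limits, which also hold for an inactive source.
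\[
\begin{array}{c|ccc}
\text{position of }x_3&t_ne&-re&0\\\hline
\lim\,(-\log A_{ij})/\epsilon_n&c\beta\,p(a(r))&c\,p(\beta a(r))&0\\
\lim\,(-\log B_{ij})/\epsilon_n&0&0&c\beta\,p(\beta a(r))
\end{array}
\]
Define functions of $r$ by $u=c\,p(\beta a)$ and $v=c'p(\beta'b)$, and define $\tilde u,\tilde v$ in the same way. The value of $\log(M_{ij}/\tilde M_{ij})$ is the same for the three positions of $x_3$, and so is that of $\log(M_{ji}/\tilde M_{ji})$. The last two columns give, for all $r>0$,
\begin{equation}\label{eq:linear}
u-\tilde u=\beta'v-\tilde\beta'\tilde v,\qquad v-\tilde v=\beta u-\tilde\beta\tilde u.
\end{equation}
The first two columns give $u-c\beta p(a)=\tilde u-\tilde c\tilde\beta p(\tilde a)$, that is,
\begin{equation}\label{eq:D}
\frac{c\beta(1-\beta)\,a^2}{(1+a)(1+\beta a)}=\frac{\tilde c\tilde\beta(1-\tilde\beta)\,\tilde a^2}{(1+\tilde a)(1+\tilde\beta\tilde a)},
\end{equation}
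together with the analogous identity for type $j$.

\medskip
\noindent\textbf{Step 2: regular types.} Call type $i$ \emph{regular} if \eqref{eq:D} is not identically zero, and define this likewise for $j$. If $i$ is not regular, then in each model its weight is zero or its coefficient is one. Hence $\beta u=u$ and $\tilde\beta\tilde u=\tilde u$ in that case.

Suppose that $i$ is regular. Then $c,\tilde c>0$ and $\beta,\tilde\beta\notin\{0,1\}$. Put $r=t_n$ in \eqref{eq:D}, divide by $\epsilon_n^2$ and let $n\to\infty$, to get $\beta(1-\beta)c^3=\tilde\beta(1-\tilde\beta)\tilde c^3$. The map $t\mapsto p(t)\,t/(1+\beta t)$ is strictly increasing where $t\ge0$ and $1+\beta t>0$. Therefore
\begin{equation}\label{eq:enough}
\beta=\tilde\beta\quad\Longrightarrow\quad c=\tilde c\ \text{ and }\ a=\tilde a.
\end{equation}
Let $\eta=(1-\beta)/(c\beta)\ne0$, and define $\tilde\eta$ similarly. Since $1+\eta u=(1+a)/(1+\beta a)$, the left side of \eqref{eq:D} equals $\eta u^2/(1+\eta u)$. Clearing denominators, we get
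\begin{equation}\label{eq:cubic}
P_i(u,\tilde u):=\eta u^2-\tilde\eta\tilde u^2+\eta\tilde\eta\,u\tilde u(u-\tilde u)=0.
\end{equation}
The function $u$ takes infinitely many values, because $a$ is continuous and not constant. The same statements hold for $j$, with a cubic $P_j(v,\tilde v)$.

\medskip
\noindent\textbf{Step 3: proof of the Claim.}

\textit{Neither type is regular.} A source of positive weight then has coefficient one. Since $(1,1)$ is excluded, each model has at most one such source. Without loss of generality $c>0$, so that $\beta=1$ and $v=0$. By \eqref{eq:linear}, $u=\tilde u-\tilde v$. These three functions are nonnegative and $u\not\equiv0$. So $\tilde c>0$, $\tilde\beta=1$ and $\tilde v=0$, and therefore $c\,p(a)=\tilde c\,p(\tilde a)$. Putting $r=t_n$ and dividing by $\epsilon_n$ gives $c^2=\tilde c^2$ in the limit. Hence $a=\tilde a$.

\textit{Exactly one type, say $i$, is regular.} Now \eqref{eq:linear} gives $(1-\beta)u=(1-\tilde\beta)\tilde u$. Thus $\tilde u=\zeta u$ with $\zeta=(1-\beta)/(1-\tilde\beta)\ne0$. The polynomial $t\mapsto P_i(t,\zeta t)$ has infinitely many zeros, so its cubic coefficient $\eta\tilde\eta\zeta(1-\zeta)$ vanishes. Hence $\beta=\tilde\beta$, and \eqref{eq:enough} applies.

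\textit{Both types are regular.} By \eqref{eq:enough}, it suffices to rule out that both $\beta\ne\tilde\beta$ and $\beta'\ne\tilde\beta'$. In that case \eqref{eq:linear} is an invertible linear change of variables between $(u,\tilde u)$ and $(v,\tilde v)$. Through it, regard both $P_i$ and $P_j$ as elements of $\mathbb C[u,\tilde u]$. They have infinitely many common zeros, so by B\'ezout's theorem they share an irreducible factor.

A sum of two coprime forms of consecutive degrees is irreducible, because in any factorization one factor is homogeneous and then divides both forms. Hence $P_i$ is irreducible if $\eta\ne\tilde\eta$. If $\eta=\tilde\eta$, its irreducible factors are $u-\tilde u$ and $u+\tilde u+\eta u\tilde u$. The same description applies to $P_j$. There are three possibilities.
\begin{itemize}
\item The common factor is cubic. Comparing leading forms, $v-\tilde v$ divides $u\tilde u(u-\tilde u)$.
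\item It is linear. Then $v-\tilde v$ is a multiple of $u-\tilde u$.
\item It is quadratic. Then $v\tilde v$ is a multiple of $u\tilde u$, and $v+\tilde v$ is a multiple of $u+\tilde u$. So $\{v,\tilde v\}=\{\zeta u,\zeta\tilde u\}$ for a constant $\zeta$, and again $v-\tilde v$ is a multiple of $u-\tilde u$.
\end{itemize}
However, $v-\tilde v=\beta u-\tilde\beta\tilde u$, where $\beta$ and $\tilde\beta$ are distinct and nonzero. This form is not a multiple of $u$, $\tilde u$ or $u-\tilde u$. The contradiction proves the Claim.

\medskip
\noindent\textbf{Step 4: removing the identified type.} If no source is active, there is nothing to prove. Otherwise suppose, say, that $\beta=\tilde\beta\ne0$ and $a=\tilde a$. The Fourier transform of $a(\|\cdot\|)$ is $(\mathcal Fk_i)^2/\kappa_i$. Its value at the origin gives $\kappa_i=\tilde\kappa_i$, and then $\mathcal Fk_i=\mathcal F\tilde k_i$ near the origin. Light-tailed kernels have all exponential moments, so these transforms are analytic, and $k_i=\tilde k_i$ almost everywhere. Thus $\xi_{ij}=\tilde\xi_{ij}$, $A_{ij}=\tilde A_{ij}$ and $B_{ij}=\tilde B_{ij}$.

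It follows that $M_{ij}/\tilde M_{ij}$ and $M_{ji}/\tilde M_{ji}$ do not change if we replace $\beta$ and $\tilde\beta$ by zero. After this replacement, either $\beta'=\tilde\beta'=0$, or the Claim gives $\beta'=\tilde\beta'$ and $b=\tilde b$. In the latter case the preceding argument applies to type $j$.

\medskip
\noindent\textbf{Step 5: bounded triangles.} If the supports have radius at most $R/4$, then $R_*\le R/2$. The identities \eqref{eq:linear} and \eqref{eq:D} are trivial for $r\ge R_*$, and for $r<R_*$ the triangles in Step 1 have diameter less than $R$. If the kernels are Gaussian, the two ratios are real analytic on $(\R^d)^3$, so symmetry on small triangles implies symmetry everywhere.\eop

\section{Proof of Theorems \ref{thm:pair} and \ref{thm:many}}\label{app:C}

\subsection{Proof of Theorem \ref{thm:pair}}

Let $W_n=\sup_{\theta\in\Theta}\|\widehat Q(\theta)-Q(\theta)\|$. Since $Q(\theta_0)=0$ and $\hat\theta_n$ minimizes $\|\widehat Q\|$,
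\begin{equation}\label{eq:basic}
\|Q(\hat\theta_n)\|\le\|\widehat Q(\theta_0)\|+W_n\le2W_n.
\end{equation}

(i) The map $\theta\mapsto1/M_{ij}(\cdot;\theta)$ is continuous from $\Theta$ into $C(\cT)$. Its range therefore has a finite $\varepsilon$-net consisting of Lipschitz functions, and the same is true for $M_{ji}$. Also, $\|\widehat Q_{ij}[\varphi]\|$ is at most $C\|\varphi\|_\infty/N$ times the number of triples of diameter at most $R$ in its sum, and this number has mean at most $CN$. Applying Lemma \ref{lem:lin} to the net gives $\Ex W_n\le C\varepsilon+C_\varepsilon N^{-1/2}$. So $\Ex W_n\to0$ uniformly over the models. Now use \eqref{eq:basic} and Lemma \ref{lem:stab}(i).

(ii) The function $1/M_{ij}(\underline x;\theta)$ is smooth in $(\underline x,\theta)$ for $\theta$ in a neighborhood of $\Theta\subset\R^6$. Multiply it by a smooth cutoff in $\theta$ that equals one near $\Theta$, and expand in a Fourier series on a box. This gives $1/M_{ij}=\sum_{z\in\mathbb Z^6}\varphi_z(\underline x)e_z(\theta)$ near $\Theta$, with trigonometric functions $e_z$ and with $\|\varphi_z\|_{\rm Lip}$ decaying faster than any power of $\|z\|$. Since $\widehat Q_{ij}[\varphi]$ is linear in $\varphi$, Lemma \ref{lem:lin} yields
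\begin{equation}\label{eq:unif}
\Ex W_n+\Ex\sup_{\theta\in\Theta}\|\nabla\widehat Q(\theta)-\nabla Q(\theta)\|\le CN^{-1/2}.
\end{equation}
By \eqref{eq:basic} and Lemma \ref{lem:stab}(ii), $\Ex\,\delta(\hat\theta_n,\theta_0)\le CN^{-1/2}$. In the notation of that lemma $\xi_{ij}=2^{d/2}\beta s$, so the errors in $\beta_{ij}$ and $\xi_{ij}$ are at most $C\delta(\hat\theta_n,\theta_0)$. Finally, $N\ge2^{-d}|D_n|$.

(iii) Both true coefficients are nonzero, so $\delta(\theta,\theta_0)\ge c_0\|\theta-\theta_0\|$ on $\Theta$ for some $c_0=c_0(\theta_0)>0$. Lemma \ref{lem:stab}(ii) then shows that $\nabla Q(\theta_0)$ is injective, so $H$ is invertible. Also, $\hat\theta_n-\theta_0=O_p(N^{-1/2})$. With probability tending to one, $\hat\theta_n$ is interior and $\langle\nabla\widehat Q(\hat\theta_n),\widehat Q(\hat\theta_n)\rangle=0$. Let $Z=(Z_{ij}[1/M_{ij}(\cdot;\theta_0)],Z_{ji}[1/M_{ji}(\cdot;\theta_0)])$ be the linear term from Lemma \ref{lem:lin}. By that lemma and \eqref{eq:unif},
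\[
\nabla\widehat Q(\hat\theta_n)=\nabla Q(\theta_0)+o_p(1),\qquad
\widehat Q(\hat\theta_n)=Z+\nabla Q(\theta_0)(\hat\theta_n-\theta_0)+o_p(N^{-1/2}).
\]
Hence $\hat\theta_n-\theta_0=-H^{-1}\langle\nabla Q(\theta_0),Z\rangle+o_p(N^{-1/2})$. Since $N/|D_n|\to1$, Lemma \ref{lem:lin} and the Cram\'er--Wold device give the result, with
\begin{equation}\label{eq:Sigma}
\Sigma=\lim_{n\to\infty}N\,\mathrm{Var}\,\langle\nabla Q(\theta_0),Z\rangle.
\end{equation}
\eop

\subsection{Proof of Theorem \ref{thm:many}}

(i) and (ii). There are $q=b^d$ shrunken cubes, and $3\log m\le q\le3\cdot2^d\log m$. They have side $\ell=n/(2b)$ and are at distance at least $\ell$ from one another. The condition on $|D_n|$ gives $\ell\ge C'\log m$, where $C'$ can be made as large as we wish.

Fix $(i,j)$. Say that a cube fails if its error in $\beta_{ij}$ exceeds $\varepsilon$ in case (N), or if its error in $\xi_{ij}$ exceeds $C\ell^{-d/2}$ in case (G). By Theorem \ref{thm:pair} and Markov's inequality, we can choose the constants so that each cube fails with probability at most $1/64$. Put $\alpha=L\ell^de^{-\ell/L}$. Splitting off one cube at a time by Assumption \ref{as:1}(iii), we see that $\lceil q/2\rceil$ given cubes all fail with probability at most $8^{-q}+q\alpha$. The error of the median can exceed the threshold only if at least $q/2$ cubes fail. This has probability at most
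\[
2^q(8^{-q}+q\alpha)=4^{-q}+q2^q\alpha\le m^{-3}
\]
when $C'$ is large. A union bound over ordered pairs finishes the proof, since $\ell^{-d}\le C\log m/|D_n|$.

(iii) Let $P_0$ be the law of the observations when $\Xi=0$. Let $P_{ij}$ be their law when the only nonzero coefficient is $\beta_{ij}=\beta:=(c_1\log m/|D_n|)^{1/2}$, where $c_1\le1/4$. Revealing the parents can only increase the Kullback--Leibler divergence, and given the parents the observations are Poisson. Using $t\log t-t+1\le(t-1)^2$ and the independence of $S_j$ and $F_{ij}$, we get
\[
\mathrm{KL}(P_{ij},P_0)\le\lambda|D_n|\,\Ex\{F_{ij}(0)-1\}^2=\lambda|D_n|\big(e^{\beta^2\gamma_i(0,0)}-1\big).
\]
For small $c_1$ this is at most $t\log m_*$, where $t=1/100$ and $m_*=m(m-1)\ge2$. The $m_*+1$ matrices are at distance $\beta\|f_1\|_\infty$ from one another in the maximum norm. By \citet[Theorem 2.5]{tsybakov}, under one of these laws the estimator errs by at least half that distance with probability at least
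\[
\frac{\sqrt{m_*}}{1+\sqrt{m_*}}\Big(1-2t-\sqrt{2t/\log m_*}\Big)>\frac13 .
\]
\eop

\section{Technical Lemmas}

\begin{lemma}\label{lem:tail}
Let $k$ be light-tailed, with pair function $\gamma(t)=\gamma(0,te)$, and let $R_k=\sup\{t:\gamma(t)>0\}$. For every $r>0$, both $\gamma(t+r)$ and $\gamma(-re,0,te)$ are $o(\gamma(t))$ as $t\uparrow R_k$.
\end{lemma}
\pf If $R_k<\infty$, both quantities vanish once $t+r\ge R_k$. Let $R_k=\infty$. We may take $\kappa=1$, so that $\gamma(t)=\int k(\|u\|)k(\|te-u\|)\,du$.

Fix $s>r$, and let $t$ be large. The region $\|u\|\le s$ contributes at most $k(t-s)$ to $\gamma(t)$. The unit ball around $(s+2)e$ contributes at least $c_sk(t-s-1)$, with $c_s>0$. So the first contribution is $o(\gamma(t))$, and
\[
\gamma(-re,0,te)\le\{o(1)+k(s-r)\}\,\gamma(t).
\]
Letting $s\to\infty$ proves the second assertion.

By reflection, $\gamma(t+r)$ is twice the integral of $k(\|u+re\|)k(\|te-u\|)$ over the half-space $u\cdot e\ge(t-r)/2$. On the part where $\|u\|\le2t$, we have $\|u+re\|-\|u\|\ge rt/(4t+r)\ge r/5$ and $\|u\|\ge(t-r)/2$. So $k(\|u+re\|)=o(k(\|u\|))$ uniformly there, and this part is $o(\gamma(t))$. The remaining part is at most $k(2t-r)=o(k(t+1))$, while $\gamma(t)\ge c\,k(t+1)$.\eop

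The next lemma shows that estimating the pair intensities does not spoil the parametric rate. Let $\|\varphi\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant of $\varphi$ on $\cT$.

\begin{lemma}\label{lem:lin}
Under Assumption \ref{as:1}, if $\|\varphi\|_{\rm Lip}\le1$, there is a centered random element $Z_{ij}[\varphi]$ of $L^2([0,R]^3)$, linear in $\varphi$, such that
\[
\Ex\big\|\widehat Q_{ij}[\varphi]-Q_{ij}[\varphi]-Z_{ij}[\varphi]\big\|\le CN^{-3/5}(\log N)^d,\qquad\Ex\|Z_{ij}[\varphi]\|^2\le C/N.
\]
For Lipschitz $\varphi,\varphi'$ and $g,g'\in L^2$, the variance of $N^{1/2}(\langle Z_{ij}[\varphi],g\rangle+\langle Z_{ji}[\varphi'],g'\rangle)$ converges, and this variable is asymptotically centered normal with the limiting variance.
\end{lemma}
\pf \textit{A variance bound.} Let $\hat\mu$ be the measure on $\cT$ that gives mass $1/N$ to each triple of diameter at most $R$ in the sum defining $\widehat Q_{ij}$. Its mean is $\mu=\rho_{iij}\,d\underline x$. Let $G(\underline x)(h)$ be deterministic and bounded by $C$, with $\int_\cT\|G\|^2d\underline x\le v$. We claim that
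\begin{equation}\label{eq:var}
\Ex\Big\|\int G\,d(\hat\mu-\mu)\Big\|^2\le C\,v\log^d(2+1/v)/N .
\end{equation}
Write $N\int G\,d\hat\mu=\sum_{z\in\mathbb Z^d}G_z$, where $G_z$ collects the triples with $x_3\in z+[0,1)^d$. By H\"older's inequality, all joint intensities of order at most nine are bounded by $L$. Hence $\Ex|G_z(h)|^3\le C$. Also, $\|G_z\|^2$ is at most the number of these triples times the sum of $\|G\|^2$ over them, so Campbell's formula gives $\Ex\|G_z\|^2\le Cv$. The inequality $|\cov(W,W')|\le8\alpha^{1/3}\|W\|_3\|W'\|_3$ for variables with mixing coefficient $\alpha$ \citep[Section 1.2.2]{doukhan} now yields
\[
\int|\cov\{G_z(h),G_{z'}(h)\}|\,dh\le C\min\big(v,e^{-c\|z-z'\|}\big).
\]
Summing over $z$ and $z'$ proves \eqref{eq:var}. The same argument applies to sums over pairs.

\textit{Expansion.} Index the three edges of a triangle by $e$, with lengths $r_e$ and pair intensities $\rho_e$. The function $\rho_e^\circ=\Ex\bar\rho_e$ is the shell average of $\rho_e$, so $|\rho_e^\circ-\rho_e|\le C/J$. Put $\Delta_e=\bar\rho_e-\rho_e^\circ$ and $\zeta_e=\rho_e^\circ/\hat\rho_e-1$. Both are constant on each $I_k$, and the truncation in $\hat\rho_e$ gives
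\[
|\zeta_e|\le C\min(1,|\Delta_e|),\qquad|\zeta_e+\Delta_e/\rho_e^\circ|\le C\Delta_e^2.
\]
Let $\Psi(\underline x)(h)=w_h\varphi/\prod_e\rho_e$, and define $\Psi^\circ$ with $\rho_e^\circ$ in place of $\rho_e$. Then
\begin{equation}\label{eq:expand}
\widehat Q_{ij}[\varphi]=\int\Psi^\circ\prod_e(1+\zeta_e)\,d\hat\mu=\int\Psi^\circ d\hat\mu+\sum_e\int\Psi^\circ\zeta_e\,d\hat\mu+O\Big(\sum_e\int\zeta_e^2\,d\hat\mu\Big).
\end{equation}
Put $\epsilon_N=J(\log N)^d/N$. Let $\Delta_{ek}$ be the value of $\Delta_e$ on $I_k$, and let $G_{ek}=\int_{r_e\in I_k}G\,d(\hat\mu-\mu)$ for $G=\Psi^\circ$ or $G=1$. The set $\{r_e\in I_k\}$ has measure at most $Cv_k$, and $v_k\ge cJ^{-d}$. By \eqref{eq:var},
\[
\Ex\sum_kv_k\Delta_{ek}^2\le C\epsilon_N,\qquad\Ex\sum_k\|G_{ek}\|^2/v_k\le C\epsilon_N .
\]
The Cauchy--Schwarz inequality gives $\Ex\sum_k|\Delta_{ek}|\,\|G_{ek}\|\le C\epsilon_N$. Since $|\zeta_e|$ and $\zeta_e^2$ are at most $C|\Delta_e|$, we may replace $\hat\mu$ by $\mu$ in the last two terms of \eqref{eq:expand}, with an error of mean norm $O(\epsilon_N)$. After this replacement the terms quadratic in $\Delta_e$ have mean $O(\epsilon_N)$. Up to such errors,
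\begin{equation}\label{eq:three}
\widehat Q_{ij}[\varphi]-Q_{ij}[\varphi]=\int(\Psi^\circ-\Psi)\,d\mu+\int\Psi^\circ d(\hat\mu-\mu)-\sum_e\int\Psi^\circ\frac{\Delta_e}{\rho_e^\circ}\,d\mu .
\end{equation}

\textit{The three terms.} Define $\psi_e$ by requiring $\int\Psi\rho_e^{-1}F(r_e)\,d\mu=\int_{\|y\|\le R}\psi_e(\|y\|)F(\|y\|)\,dy$ for all bounded $F$. That is, integrate $\Psi\rho_{iij}/\rho_e$ over the vertex opposite to $e$, and average over the direction of $e$. The map $\underline x\mapsto w_\cdot(\underline x)\in L^2$ is H\"older continuous of order $1/2$ and vanishes outside $\cT$. The other factors are Lipschitz on $\cT$. So $\psi_e$ is H\"older continuous of order $1/2$.

The first term of \eqref{eq:three} equals $-\sum_e\int\psi_e(\rho_e^\circ-\rho_e)\,dy+O(J^{-2})$. It is $O(J^{-3/2})$, because $\rho_e^\circ-\rho_e$ integrates to zero over every shell.

For a function $\psi$ on $[0,R]$, let $\Pi_e[\psi]$ be $N^{-1}\sum\psi(\|x-y\|)$ minus its mean, where the sum is over the pairs counted in $\bar\rho_e$. The $e$th summand in the last term of \eqref{eq:three} is $\Pi_e[\psi_e^\circ]$, where $\psi_e^\circ$ equals $v_k^{-1}\int_{r_e\in I_k}(\Psi^\circ/\rho_e^\circ)\,d\mu$ on $I_k$. We have $\|\psi_e^\circ-\psi_e\|\le CJ^{-1/2}$ and $\|\Psi^\circ-\Psi\|\le C/J$ uniformly. By \eqref{eq:var}, the last two terms of \eqref{eq:three} therefore differ from
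\[
Z_{ij}[\varphi]:=\int\Psi\,d(\hat\mu-\mu)-\sum_e\Pi_e[\psi_e]
\]
by $O\{(JN)^{-1/2}(\log N)^{d/2}\}$ in mean norm. As $J=\lceil N^{2/5}\rceil$, the first bound of the lemma follows. The second follows from \eqref{eq:var}.

\textit{Normality.} The functions $\Psi$ and $\psi_e$ do not depend on $n$. So $N(\langle Z_{ij}[\varphi],g\rangle+\langle Z_{ji}[\varphi'],g'\rangle)$ is the sum of a fixed stationary field on $\mathbb Z^d$ over a cube, plus a boundary term of variance $O(n^{d-1})$. The field has finite third moments, and its mixing coefficients between a bounded number of sites and an arbitrary set of sites decay exponentially with distance. For such a field the normalized variance converges, and the theorem of \citet{bolthausen} gives asymptotic normality if the limit is positive. If the limit is zero, the assertion is immediate.\eop

For a Gaussian kernel, put $s=\kappa^{-1}(4\pi\omega^2)^{-d/2}$, $\tau=1/(4\omega^2)$ and $\nu=(s,\tau)$. In terms of the squared side lengths $q_{ab}=r_{ab}^2$,
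\begin{equation}\label{eq:gauss}
\gamma_{12}=se^{-\tau q_{12}},\qquad\gamma_{123}=(4/3)^{d/2}s^2e^{-2\tau(q_{12}+q_{13}+q_{23})/3}.
\end{equation}
As in Appendix \ref{app:B}, primes refer to type $j$.

\begin{lemma}\label{lem:stab}
Suppose that Assumptions \ref{as:1}(i) and \ref{as:2} hold.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $c_\varepsilon>0$, the same for all models, such that $\|Q(\theta)\|\ge c_\varepsilon$ whenever $\theta\in\Theta$ and $|\beta-\beta_0|+|\beta'-\beta_0'|\ge\varepsilon$.
\item[(ii)] In case (G), $\|Q(\theta)\|\ge c\,\delta(\theta,\theta_0)$ for all $\theta\in\Theta$, where
\[
\delta(\theta,\theta_0)=|\beta-\beta_0|+|\beta|\,\|\nu-\nu_0\|+|\beta'-\beta_0'|+|\beta'|\,\|\nu'-\nu_0'\| .
\]
\end{itemize}
\end{lemma}
\pf Suppose that an assertion fails along a sequence of models, with true parameters $\theta_{0n}$, and of points $\theta_n\in\Theta$. By compactness and the Arzel\`a--Ascoli theorem, we may assume that $\theta_n\to\theta$, that $\theta_{0n}\to\theta_0$, and that the functions $\sigma_{ij,n}$ and $\sigma_{ji,n}$ converge uniformly on $\cT$ to positive symmetric limits. In the $n$th model, the first component of $Q(\theta_n)$ is
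\begin{equation}\label{eq:Qn}
\int_\cT w_h\,\sigma_{ij,n}\Big\{\frac{M_{ij}(\cdot;\theta_{0n})}{M_{ij}(\cdot;\theta_n)}-1\Big\}d\underline x ,
\end{equation}
and the second is analogous. Both tend to zero. By \eqref{eq:sym}, the two limiting ratios are symmetric on $\cT$. Theorem \ref{thm:ident} gives $(\beta,\beta')=(\beta_0,\beta_0')$, which proves (i).

For (ii), the failure means that $\delta_n=\delta(\theta_n,\theta_{0n})>0$ and $\|Q(\theta_n)\|/\delta_n\to0$. Theorem \ref{thm:ident} also gives $\nu=\nu_0$ unless $\beta=0$, and likewise for $j$. So $\delta_n\to0$.

\textit{Limiting directions.} Let $F(\beta,\nu)$ be $\log A_{ij}$ or $\log B_{ij}$. Then $F=\beta F^0$ with $F^0$ smooth, and
\[
F(\beta_n,\nu_n)-F(\beta_{0n},\nu_{0n})=\{F(\beta_n,\nu_{0n})-F(\beta_{0n},\nu_{0n})\}+\beta_n\{F^0(\beta_n,\nu_n)-F^0(\beta_n,\nu_{0n})\}.
\]
Along a subsequence, $(\beta_n-\beta_{0n})/\delta_n\to e_1$ and $\beta_n\|\nu_n-\nu_{0n}\|/\delta_n\to e_2$. Along a further subsequence, the display divided by $\delta_n$ converges uniformly on $\cT$ to
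\[
\dot F=e_1\,\partial_\beta F(\beta,\nu_0)+e_2\,\mathcal DF^0 .
\]
If $\nu=\nu_0$, then $\mathcal DF^0$ is the derivative of $F^0(\beta,\cdot)$ at $\nu_0$ in some unit direction. Otherwise $\beta=0$, and $\mathcal DF^0=\{F^0(0,\nu)-F^0(0,\nu_0)\}/\|\nu-\nu_0\|$. Define $e_1'$, $e_2'$ and the dot operation for type $j$ in the same way. Then
\begin{equation}\label{eq:one}
|e_1|+|e_2|+|e_1'|+|e_2'|=1.
\end{equation}
Divide \eqref{eq:Qn} by $\delta_n$, pass to the limit and use \eqref{eq:sym}. This shows that $(\log A_{ij})^{\cdot}+(\log B_{ji})^{\cdot}$ is symmetric on $\cT$. The same holds with $i$ and $j$ exchanged.

\textit{Continuation in the side lengths.} These functions are linear combinations of parameter derivatives of $\log A$ and $\log B$. By \eqref{eq:AB} and \eqref{eq:gauss}, they are quotients of entire functions of $(q_{12},q_{13},q_{23})$, with denominators close to one when all three arguments are large and real. Since $d\ge2$, the squared side lengths of triangles in $\cT$ fill a set with nonempty interior in $\R^3$. The symmetry therefore holds identically in these variables, without regard to the triangle inequality.

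Fix two of them at large values $q,q'$, and let the third tend to infinity. Then $\gamma_{123}$ and the third pair term tend to zero, together with their parameter derivatives. Put
\[
\mathcal A(q,q')=\log\{1-p(se^{-\tau q})\,p(\beta se^{-\tau q'})\},\qquad
\mathcal B(q,q')=\log\{1-p(\beta se^{-\tau q})\,p(\beta se^{-\tau q'})\},
\]
and let $\mathcal A',\mathcal B'$ be the corresponding functions for type $j$. If $x_3$ is an endpoint of the infinite side, then $\log A_{ij}$ tends to $\mathcal A(q,q')$ or $\mathcal A(q',q)$, and $\log B_{ji}\to0$. If $x_3$ is the opposite vertex, then $\log A_{ij}\to0$ and $\log B_{ji}\to\mathcal B'(q,q')$. Hence, for all large $q,q'$,
\begin{equation}\label{eq:chain}
\dot{\mathcal A}(q,q')=\dot{\mathcal A}(q',q)=\dot{\mathcal B}'(q,q'),
\end{equation}
and the same holds with the types exchanged.

\textit{If $\beta\ne1$, then $e_1=e_2=0$.} Let $F=\mathcal A(q,q')-\mathcal A(q',q)$, so that $\dot F=0$. Put $z=e^{-\tau q}$. As $q'\to\infty$,
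\[
F^0=F/\beta=e^{-\tau q'}\chi+O(e^{-2\tau q'}),\qquad\chi=\frac{(1-\beta)s^3z^2}{(1+sz)(1+\beta sz)},
\]
and the first parameter derivatives of the remainder are $O(q'e^{-2\tau q'})$.

Suppose that $\beta\ne0$. Then the dot is the derivative in a direction $(\dot\beta,\dot s,\dot\tau)$, which is zero only if $e_1=e_2=0$. The coefficient of $q'e^{-\tau q'}$ in $\dot F$ gives $\dot\tau=0$. Next, the coefficient of $e^{-\tau q'}$ shows that the logarithmic derivative of $\beta\chi$ vanishes. Thus, for all small $z>0$,
\[
\text{constant}-\dot s\,\frac{z}{1+sz}-(\beta s)^{\cdot}\frac{z}{1+\beta sz}=0 .
\]
The functions $1$, $z/(1+sz)$ and $z/(1+\beta sz)$ are linearly independent, since $\beta\ne1$. So $\dot s=\dot\beta=0$.

Suppose that $\beta=0$. Then $\dot F=e_1F^0(0,\nu_0)+e_2\mathcal DF^0$ and $\chi=s^3z^2/(1+sz)$. If $\nu\ne\nu_0$, then $F^0(0,\nu)$ and $F^0(0,\nu_0)$ are linearly independent: either their decay rates in $q'$ differ, or their functions $\chi$ are not proportional. So $e_1=e_2=0$. If $\nu=\nu_0$, with unit direction $(\dot s,\dot\tau)$, the same two coefficients give $e_2\dot\tau=0$ and $e_1+e_2\dot s\{3/s-z/(1+sz)\}=0$ for all small $z$. Again $e_1=e_2=0$.

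\textit{Conclusion.} At least one of $\beta,\beta'$ differs from one, say $\beta'$. Then $e_1'=e_2'=0$. If $\beta\ne1$, then also $e_1=e_2=0$. If $\beta=1$, then \eqref{eq:chain} gives $\dot{\mathcal A}=\dot{\mathcal B}'=0$, where
\[
\mathcal A=-e^{-\tau q'}\frac{\beta s^2z}{1+sz}+O(e^{-2\tau q'}).
\]
As before, this gives $\dot\tau=0$, then $\dot s=0$ and $(\beta s^2)^{\cdot}=0$. So $e_1=e_2=0$ in every case, which contradicts \eqref{eq:one}.\eop

\begin{lemma}\label{lem:prim}
Let all $V_\cI=1$, and let $L_0\ge1$. Suppose that for $a,b\in\{i,j\}$ and all $l\le\bar m$:
\begin{itemize}
\item[(a)] $C_{ab}$ is radial and $L_0$-Lipschitz, and $|C_{ab}(x)|\le L_0e^{-\|x\|/L_0}$;
\item[(b)] $k_l$ is radial and nonincreasing, and $k_l(x)\le L_0e^{-\|x\|/L_0}$;
\item[(c)] $\lambda_a,\kappa_l\in[1/L_0,L_0]$, $\xi_{la}\ge-1+1/L_0$, and $\sum_{l\ne a}\beta_{la}^2\le L_0$.
\end{itemize}
Then Assumption \ref{as:1} holds, with $L$ depending only on $L_0$ and $d$.
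\end{lemma}
\pf Constants here depend only on $L_0$ and $d$. By (b), the kernels have uniformly bounded variation, so $\|k_l(\cdot+y)-k_l\|_1\le C\|y\|$. The functions $\gamma_l$ of two and three points are therefore uniformly bounded and Lipschitz. Part (i) of the assumption follows from (a), (c), and the formulas and lower bounds in Appendix \ref{app:A}. Part (ii) follows from independence, from $\Ex S_a(0)^9\le C$, and from
\[
\Ex F_{la}(0)^9=\exp\Big[\kappa_l\int\{(1+\beta_{la}f_l)^9-1-9\beta_{la}f_l\}\Big]\le e^{C\beta_{la}^2}.
\]

For (iii), we may take $E$ and $E'$ disjoint and, by approximation, both bounded. Let $\pi=P(\mathcal E\mid\Lambda)$ and $\pi'=P(\mathcal E'\mid\Lambda)$. The two events are independent given $\Lambda$, so we must bound $\cov(\pi,\pi')$. Coupling two Poisson processes gives
\begin{equation}\label{eq:couple}
|\pi(\Lambda)-\pi(\Lambda^*)|\le\sum_{a\in\{i,j\}}\int_E|\Lambda_a-\Lambda_a^*|,
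\end{equation}
and likewise for $\pi'$ and $E'$.

First condition on the parents $\Phi$. For a centered Gaussian vector $Y$ and an independent copy $Y^*$, the covariance identity \citep{houdre} states that
\[
\cov\{\pi(Y),\pi'(Y)\}=\int_0^1\sum_{k,k'}\cov(Y_k,Y_{k'})\,\Ex\big[\partial_k\pi(Y)\,\partial_{k'}\pi'(tY+\sqrt{1-t^2}\,Y^*)\big]dt .
\]
Apply it to the habitat, made constant on the cells of a fine grid. By \eqref{eq:couple}, each partial derivative of $\pi$ is bounded by the integral of the relevant $\Lambda_a$ over the part of $E$ in that cell. Averaging over $\Phi$, using $\Ex\Lambda_a(0)^2\le C$ and refining the grid, we obtain
\[
|\Ex\,\cov(\pi,\pi'\mid\Phi)|\le C\sum_{a,b}\int_E\int_{E'}|C_{ab}(x-y)|\,dy\,dx .
\]

Next let $\pi_1=\Ex(\pi\mid\Phi)$ and $\pi_1'=\Ex(\pi'\mid\Phi)$, and let $D_{l,u}$ denote the change caused by adding $u$ to $\Phi_l$. If $l\ne a$, then $D_{l,u}\Lambda_a(x)=\beta_{la}f_l(x-u)\Lambda_a(x)$. If $l=a$, the change is $f_a(x-u)$ times the factors of $\Lambda_a(x)$ other than $S_a(x)$. By \eqref{eq:couple}, $\|D_{l,u}\pi_1\|_2\le Cb_l\int_Ef_l(x-u)\,dx$, where $b_l=|\beta_{li}|+|\beta_{lj}|$ and, in this formula only, $\beta_{ii}=\beta_{jj}=1$. The Poisson covariance identity \citep[Theorem 20.2]{last}, with the $L^2$ contractivity of the semigroup appearing in it, gives
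\[
|\cov(\pi_1,\pi_1')|\le\sum_l\kappa_l\int\|D_{l,u}\pi_1\|_2\|D_{l,u}\pi_1'\|_2\,du\le C\sum_lb_l^2\int_E\int_{E'}\gamma_l(x,y)\,dy\,dx .
\]
By (a)--(c), the last two displays are each at most $C|E|\exp\{-\mathrm{dist}(E,E')/C\}$. Their sum bounds $|\cov(\pi,\pi')|$.\eop

\begin{thebibliography}{99}

\bibitem[Achab et~al.(2018)]{achab}
M.~Achab, E.~Bacry, S.~Ga\"iffas, I.~Mastromatteo, and J.-F. Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. \emph{J. Mach. Learn. Res.}, 18(192):1--28, 2018.

\bibitem[Blanchet et~al.(2020)]{blanchet}
F.~G. Blanchet, K.~Cazelles, and D.~Gravel. Co-occurrence is not evidence of ecological interactions. \emph{Ecol. Lett.}, 23:1050--1063, 2020.

\bibitem[Bolthausen(1982)]{bolthausen}
E.~Bolthausen. On the central limit theorem for stationary mixing random fields. \emph{Ann. Probab.}, 10:1047--1050, 1982.

\bibitem[Choiruddin et~al.(2020)]{choiruddin}
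A.~Choiruddin, F.~Cuevas-Pacheco, J.-F. Coeurjolly, and R.~Waagepetersen. Regularized estimation for highly multivariate log Gaussian Cox processes. \emph{Stat. Comput.}, 30:649--662, 2020.

\bibitem[Ding et~al.(2025)]{ding}
Q.-W. Ding, J.~Yang, and J.~Shin. Pseudo-spectra of multivariate inhomogeneous spatial point processes. arXiv:2502.09948, 2025.

\bibitem[Doukhan(1994)]{doukhan}
P.~Doukhan. \emph{Mixing: Properties and Examples}. Springer, 1994.

\bibitem[Grainger et~al.(2025)]{grainger}
J.~P. Grainger, T.~A. Rajala, D.~J. Murrell, and S.~C. Olhede. The partial $K$ function. arXiv:2512.01823, 2025.

\bibitem[Hessellund et~al.(2022)]{hessellund}
K.~B. Hessellund, G.~Xu, Y.~Guan, and R.~Waagepetersen. Second-order semi-parametric inference for multivariate log Gaussian Cox processes. \emph{J. R. Stat. Soc. Ser. C}, 71:244--268, 2022.

\bibitem[Houdr\'e et~al.(1998)]{houdre}
C.~Houdr\'e, V.~P\'erez-Abreu, and D.~Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.}, 4:651--668, 1998.

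\bibitem[Ibragimov and M\"uller(2010)]{ibragimov}
R.~Ibragimov and U.~K. M\"uller. $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.}, 28:453--468, 2010.

\bibitem[Jalilian et~al.(2015)]{jalilian}
A.~Jalilian, Y.~Guan, J.~Mateu, and R.~Waagepetersen. Multivariate product-shot-noise Cox point process models. \emph{Biometrics}, 71:1022--1033, 2015.

\bibitem[Kirkwood(1935)]{kirkwood}
J.~G. Kirkwood. Statistical mechanics of fluid mixtures. \emph{J. Chem. Phys.}, 3:300--313, 1935.

\bibitem[Kresin et~al.(2026)]{kresin}
C.~Kresin, Y.~Tang, B.~Baeumer, and T.~Wang. Orientation in Poisson cluster processes via imaginary bispectra. arXiv:2605.13004, 2026.

\bibitem[Last and Penrose(2017)]{last}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[M{\o}ller et~al.(1998)]{msw}
J.~M{\o}ller, A.~R. Syversveen, and R.~P. Waagepetersen. Log Gaussian Cox processes. \emph{Scand. J. Stat.}, 25:451--482, 1998.

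\bibitem[Nemirovsky and Yudin(1983)]{nemirovsky}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Rajala et~al.(2018)]{rajala}
T.~Rajala, D.~J. Murrell, and S.~C. Olhede. Detecting multivariate interactions in spatial point patterns with Gibbs models and variable selection. \emph{J. R. Stat. Soc. Ser. C}, 67:1237--1273, 2018.

\bibitem[Schladitz and Baddeley(2000)]{schladitz}
K.~Schladitz and A.~J. Baddeley. A third order point process characteristic. \emph{Scand. J. Stat.}, 27:657--671, 2000.

\bibitem[Shimizu et~al.(2006)]{shimizu}
S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen, and A.~Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.}, 7:2003--2030, 2006.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Waagepetersen et~al.(2016)]{wgjm}
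R.~Waagepetersen, Y.~Guan, A.~Jalilian, and J.~Mateu. Analysis of multispecies point patterns by using multivariate log-Gaussian Cox processes. \emph{J. R. Stat. Soc. Ser. C}, 65:77--96, 2016.

\bibitem[Zhu et~al.(2022)]{zhu}
L.~Zhu, J.~Yang, M.~Jun, and S.~Cook. On minimum contrast method for multivariate spatial point processes. arXiv:2208.07044, 2022.

\end{thebibliography}
\end{document}
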